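\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,float}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathcal W}
\newcommand{\mbf}{\mathbf}
\newcommand{\bA}{\mathbf A}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bM}{\mathbf M}
\newcommand{\bI}{\mathbf I}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\rank}{rank}
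\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator*{\argmin}{argmin}

\title{Approximating the pseudoinverse solution of singular sectorial linear systems: the sharp near-optimality constant of lifted GMRES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a singular inconsistent range-symmetric system $\bA\bx=\bb$, it is known that subtracting a suitable multiple of the residual from the final GMRES iterate (``lifting'') gives the pseudoinverse solution. We determine how far this procedure can be improved before the final step. We work in exact arithmetic with real matrices whose numerical range lies in a sector $|\arg z|\le\phi<\pi/2$. At every step $k$, the Euclidean error of the lifted GMRES iterate is at most $\frac12\sqrt{5+\tan^2\phi}$ times the distance from the pseudoinverse solution to the Krylov subspace $\K_k(\bA,\bA\bb)$, whatever the dimension and the condition number $\kappa$. For symmetric positive semidefinite matrices the constant is $\sqrt5/2$. We prove a matching lower bound: no deterministic algorithm that uses a fixed number of products $\bA\bv$, however large, has a smaller constant in all dimensions. On the class of all symmetric matrices, no such algorithm has a finite constant. We also show that lifted RSMAR, RRGMRES, and DGMRES can lose factors of order $\kappa$, $\kappa$, and $\kappa^2$, respectively. On an explicit family of semidefinite systems they need order $\sqrt\kappa$ steps to reach an accuracy that lifted GMRES has after one.
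\end{abstract}

\section{Introduction}

We study the inconsistent linear system
\begin{equation}\label{lin}
\bA\bx=\bb,\qquad \bA\in\R^{n\times n},\qquad \ran(\bA)=\ran(\bA^\top),\qquad \bb\notin\ran(\bA),
\end{equation}
in which the singular range-symmetric matrix $\bA$ is available through products $\bA\bv$. The aim is to approximate the pseudoinverse solution $\bx_\star:=\bA^\dag\bb$ in the Euclidean norm. Its residual is $\br_\star:=\bb-\bA\bx_\star\neq\mbf 0$.

Let $\bx_k$ be the $k$th iterate of GMRES \cite{SS86} started from zero, and let $\br_k:=\bb-\bA\bx_k$. Brown and Walker \cite{BW97} showed that GMRES ends with a least squares solution of \eqref{lin}, which in general has a component in $\nul(\bA)$. Du, Fan, and Wang \cite[Theorem 3]{DFW24} proved that, at the final step, the lifted vector
\begin{equation}\label{lifted}
\wt\bx_k:=\bx_k-\frac{\br_k^\top\bx_k}{\br_k^\top\br_k}\,\br_k
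\end{equation}
equals $\bx_\star$. This extends a result of Liu, Milzarek, and Roosta \cite{LMR23}, who introduced lifting for MINRES.

Three competitors are considered in \cite{DFW24}: RRGMRES \cite{CLR00}, DGMRES \cite{Sidi01}, and a new method, RSMAR, which generalizes MINARES \cite{MOS23} and is followed by lifting. All four methods reach $\bx_\star$ at the same final step, so the termination theory does not rank them. On the evidence of computed histories of $\|\bA\br_k\|$, the authors of \cite{DFW24} recommend RSMAR. Since a large problem is stopped long before the final step, it matters how close $\wt\bx_k$ is to $\bx_\star$ for general $k$, and how much closer another method could be.

With $\K_k(\bA,\bv):=\spa\{\bv,\bA\bv,\ldots,\bA^{k-1}\bv\}$, the natural benchmarks for $k$ matrix-vector products are
\begin{equation}\label{best}
E_k:=\min_{\bx\in\K_k(\bA,\bA\bb)}\|\bx_\star-\bx\|,\qquad
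F_k:=\min_{\bx\in\K_{k+1}(\bA,\bb)}\|\bx_\star-\bx\|.
\end{equation}
For symmetric \emph{consistent} systems, SYMMLQ attains the error $E_k$ \cite{PS75,EOS19}. It relies on the identity $(\bA\bv)^\top\bx_\star=\bv^\top\bb$, which fails if either symmetry or consistency is dropped. For \eqref{lin}, the minimization properties of RRGMRES and DGMRES give errors of at most $\kappa E_k$ and $\kappa^2E_k$, where $\kappa:=\|\bA\|\|\bA^\dag\|$. We know of no earlier bound for inconsistent systems that compares the error of a Krylov method with $E_k$ or $F_k$ independently of $\kappa$.

In this paper, we find the best such bound for $\phi$-sectorial matrices, that is, matrices whose numerical range lies in the sector $|\arg z|\le\phi$ with $\phi<\pi/2$. The $0$-sectorial matrices are the symmetric positive semidefinite ones. Every range-symmetric matrix that is positive definite on its range is $\phi$-sectorial for some $\phi$. Define
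\[
C_\phi:=\sqrt{1+\frac1{4\cos^2\phi}}=\frac12\sqrt{5+\tan^2\phi}.
\]

Our contributions, all for inconsistent systems in exact arithmetic, are the following.
(i) For $\phi$-sectorial $\bA$ we prove that at every step
\[
\|\bx_\star-\wt\bx_k\|\le C_\phi E_k\le C_\phi\frac{\|\br_k\|}{\|\br_\star\|}F_k
\]
(Theorem \ref{main1}). The quotient $\|\br_k\|/\|\br_\star\|$ decreases to one as GMRES converges.
(ii) We prove that no deterministic algorithm using a fixed number of products $\bA\bv$ can replace $C_\phi$ by a smaller constant in all dimensions, even if it only has to compete with $E_1$. If symmetry is assumed in place of the sector condition, no finite constant is possible (Theorem \ref{main2}). In particular, for positive semidefinite matrices, inconsistency raises the best constant from $1$ to exactly $\sqrt5/2$.
(iii) We construct positive semidefinite systems on which RSMAR (with any lifting coefficient), RRGMRES, and DGMRES lose factors of order $\kappa$, $\kappa$, and $\kappa^2$, and others on which they trail lifted GMRES by order $\sqrt\kappa$ steps (Theorems \ref{factor} and \ref{delay}).
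(iv) We show that randomization and products with vectors outside the Krylov subspace do not remove the barrier $F_k$ once a given system is embedded at random in a large enough space (Theorem \ref{random}). In this sense lifted GMRES is nearly optimal on each sectorial system separately (Corollary \ref{instance}).
(v) For the periodic convection-diffusion problem on which RSMAR is tested in \cite{DFW24}, we obtain $C_\phi<1.38$ on every mesh.

Section 2 collects notation and facts on sectorial matrices. Section 3 treats the four GMRES-type methods, and section 4 proves the lower bounds for general algorithms. Section 5 evaluates the constants for the model problem, and section 6 lists open questions. We close this section with further literature.

{\it Other related research}. GMRES on singular systems, including matrices that are definite on their range, is analyzed in \cite{HS11}, and its numerical behavior in \cite{MR18}. See \cite{FHH96} for symmetric inconsistent systems and \cite{GKS18} for the convergence rate of DGMRES. Comparison with the best Krylov approximation is called near instance optimality in \cite{ACGMM24}. For the Lanczos method applied to Stieltjes functions of positive definite matrices, such a bound was proved in \cite{Sch25} and the optimal constant was found in \cite{CP26}. In the Euclidean norm these constants grow with $\kappa$. Reductions from general algorithms to Krylov methods go back to \cite{NY83,Chou87} in the deterministic case; randomized algorithms are treated in \cite{CDLLN24,DEM26}. Limits of computation without $\bA^\top$ are studied in \cite{DEM26,HHT26}.

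\section{Preliminaries}

\subsection{Notation}

Vectors and matrices are real unless stated otherwise, $\|\cdot\|$ is the Euclidean or spectral norm, and $\be_i$ is the $i$th coordinate vector. We write $(\bu,\bv,\ldots)$ for the column vector obtained by stacking $\bu,\bv,\ldots$, and $\diag(\cdots)$ for a block diagonal matrix. All methods start from $\bx_0=\mbf 0$. For another initial vector, replace $\bb$ by $\br_0=\bb-\bA\bx_0$; the target is then $\bx_0+\bA^\dag\br_0$, the least squares solution nearest to $\bx_0$.

\subsection{Range-symmetric and sectorial matrices}

If $\bA$ is range-symmetric, then $\bP:=\bA\bA^\dag=\bA^\dag\bA$ is the orthogonal projector onto $\ran(\bA)=\ran(\bA^\dag)$, and $\br_\star=(\bI-\bP)\bb$. For $0\le\phi<\pi/2$, we call $\bA$ \emph{$\phi$-sectorial} if
\[
\mbf z^*\bA\mbf z\in\{\rho e^{\mathrm i\psi}:\ \rho\ge0,\ |\psi|\le\phi\}\qquad\mbox{for all }\mbf z\in\mathbb C^n.
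\]
The following facts are standard (compare \cite[Chapter VI]{Kato}). We include the proof because the exact constant matters.

\begin{lemma}\label{sector}
Let $\bA$ be $\phi$-sectorial.
\begin{itemize}
\item[(i)] For all $\bu,\bv\in\R^n$, we have $|\bu^\top\bA\bv|^2\le(\bu^\top\bA\bu)(\bv^\top\bA\bv)/\cos^2\phi$.
\item[(ii)] $\bA$ is range-symmetric, and $\bu^\top\bA\bu>0$ for all nonzero $\bu\in\ran(\bA)$.
\item[(iii)] $\bA^\dag$ is $\phi$-sectorial, and so is $\mbf X^\top\bA\mbf X$ for every $\mbf X\in\R^{n\times n}$.
\end{itemize}
\end{lemma}
\begin{proof}
The assertion on $\mbf X^\top\bA\mbf X$ follows from the definition. For $\epsilon>0$, the matrix $\bA+\epsilon\bI$ is $\phi$-sectorial and its symmetric part $\mbf S$ is positive definite. Thus $\mbf S^{-1/2}(\bA+\epsilon\bI)\mbf S^{-1/2}=\bI+\mbf T$ with $\mbf T$ skew-symmetric. This matrix is normal and $\phi$-sectorial, and its eigenvalues have real part one. Hence $\|\bI+\mbf T\|\le1/\cos\phi$, which is (i) for $\bA+\epsilon\bI$. Letting $\epsilon\to0$ proves (i).

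By (i), $\bu^\top\bA\bu=0$ implies $\bA\bu=\bA^\top\bu=\mbf 0$. So $\nul(\bA)=\nul(\bA^\top)=\{\bu:\bu^\top\bA\bu=0\}$, and (ii) follows. Finally, for $\mbf z\in\mathbb C^n$ and $\mbf y=\bA^\dag\mbf z$, we have $\mbf z^*\bA^\dag\mbf z=(\bP\mbf z)^*\mbf y=(\bA\mbf y)^*\mbf y=\overline{\mbf y^*\bA\mbf y}$, which lies in the sector.
\end{proof}

\subsection{Krylov subspaces}

Consider a system \eqref{lin} with $\bA\bb\ne\mbf 0$ (otherwise $\bx_\star=\mbf 0$). Put
\[
\W_k:=\K_k(\bA,\bA\bb)=\bA\K_k(\bA,\bb)\subseteq\ran(\bA),
\]
and let $m$ be the largest dimension of these subspaces. For $1\le k\le m$, the vectors $\bA\bb,\ldots,\bA^k\bb$ are a basis of $\W_k$, and $\bA$ is injective on $\K_k(\bA,\bb)$. Since $\bA$ is also injective on $\ran(\bA)$, the iterates of GMRES, RRGMRES, RSMAR, and DGMRES,
\begin{align*}
\bx_k&:=\argmin_{\bx\in\K_k(\bA,\bb)}\|\bb-\bA\bx\|, &
\bx_k^{\rm R}&:=\argmin_{\bx\in\W_k}\|\bb-\bA\bx\|,\\
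\bx_k^{\rm A}&:=\argmin_{\bx\in\K_k(\bA,\bb)}\|\bA(\bb-\bA\bx)\|, &
\bx_k^{\rm D}&:=\argmin_{\bx\in\W_k}\|\bA(\bb-\bA\bx)\|,
\end{align*}
are unique. The matrix $\bA$ maps $\W_m$ bijectively onto itself, so $\bx_\star=(\bA^\dag)^2\bA\bb\in\W_m$ and $E_m=0$. Step $m$ is the final step of all four methods. Table \ref{notation} defines the remaining symbols.

\begin{table}[H]
\caption{Quantities attached to step $k$, for $1\le k\le m$.}\label{notation}
\begin{center}
\begin{tabular}{l|l}\toprule
$\bP_k$ & the orthogonal projector onto $\W_k$; note that $\bP_k\bP=\bP_k$\\[2pt]
$\bM_k$ & the compression $\bP_k\bA^\dag\bP_k$\\[2pt]
$\bg_k$ & the range component $\bP\br_k=\br_k-\br_\star$ of the GMRES residual\\[2pt]
$\alpha_k$ & the coefficient of $\bb$ when $\bx_k$ is written in the basis $\bb,\bA\bb,\ldots,\bA^{k-1}\bb$\\[2pt]
$\mu_k$ & the maximum of $\bw^\top\bA^\dag\bw$ over unit vectors $\bw\in\W_k$\\
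\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{GMRES-type methods for singular sectorial linear systems}

\subsection{GMRES with lifting}

The vectors $\bx_k$ and $\br_k$, and hence $\wt\bx_k$, are available after $k$ products with $\bA$. We begin with some elementary identities. The relation $\wt\bx_k=\bP_k\bx_k$ was observed for MINRES in \cite[Proposition 1]{LMR23}. The trace formula reflects the known description of the roots of the GMRES polynomial as harmonic Ritz values; see, for example, \cite{GR99}.

\begin{lemma}\label{ident}
For every system \eqref{lin} and $1\le k\le m$, we have $\bg_k\perp\W_k$ and
\begin{gather}
\wt\bx_k=\bx_k-\alpha_k\br_k=\bP_k\bx_k=\bM_k\bb,\label{id1}\\
\bx_\star-\wt\bx_k=(\alpha_k\bI+\bA^\dag)\bg_k,\label{id2}\\
\alpha_k=\tr(\bM_k).\label{id3}
\end{gather}
\end{lemma}
\begin{proof}
The definition of GMRES gives $\bA\bx_k=\bP_k\bb$ and $\br_k=(\bI-\bP_k)\bb$. Both $\br_k$ and $\br_\star$ are orthogonal to $\W_k$, and so is $\bg_k$. From $\bx_k-\alpha_k\bb\in\W_k$ we get $(\bI-\bP_k)\bx_k=\alpha_k\br_k$. Hence $\br_k^\top\bx_k=\alpha_k\|\br_k\|^2$, and
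\[
\wt\bx_k=\bx_k-\alpha_k\br_k=\bP_k\bx_k=\bP_k\bA^\dag\bA\bx_k=\bP_k\bA^\dag\bP_k\bb .
\]
This is \eqref{id1}. Since $\wt\bx_k\in\ran(\bA)$,
\[
\bx_\star-\wt\bx_k=\bA^\dag\bb-\bP(\bx_k-\alpha_k\br_k)=\bA^\dag\br_k+\alpha_k\bP\br_k=(\alpha_k\bI+\bA^\dag)\bg_k .
\]
Finally, $\bM_k$ vanishes on $\W_k^\perp$, and $\bM_k\bA^j\bb=\bP_k\bA^{j-1}\bb$ for $1\le j\le k$. For $j\ge2$ this vector is $\bA^{j-1}\bb$. For $j=1$ it is $\bA\bx_k$, whose coefficient of $\bA\bb$ is $\alpha_k$. So the matrix of $\bM_k$ on $\W_k$ in the basis $\bA\bb,\ldots,\bA^k\bb$ has diagonal $\alpha_k,0,\ldots,0$.
\end{proof}

The term $\alpha_k\bg_k$ in \eqref{id2} is orthogonal to $\W_k$, so no correction from $\W_k$ affects it. The only part of the error that such a correction can remove is $\bP_k\bA^\dag\bg_k$. In a sector, the trace formula forces the unavoidable part to be large whenever the removable part is.

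\begin{theorem}\label{main1}
If $\bA$ is $\phi$-sectorial and $\bb\notin\ran(\bA)$, then for each $1\le k\le m$ we have $0<\mu_k\le\alpha_k$ and
\begin{equation}\label{upper}
\|\bx_\star-\wt\bx_k\|\le\sqrt{1+\frac{\mu_k}{4\alpha_k\cos^2\phi}}\;E_k
\le C_\phi E_k\le C_\phi\frac{\|\br_k\|}{\|\br_\star\|}F_k .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{sector}, $\bA^\dag$ is $\phi$-sectorial and $\bw^\top\bA^\dag\bw>0$ for all nonzero $\bw\in\ran(\bA)$. Choose an orthonormal basis $\bw_1,\ldots,\bw_k$ of $\W_k$ with $\bw_1^\top\bA^\dag\bw_1=\mu_k$. Then \eqref{id3} gives
\[
\alpha_k=\sum_{i=1}^k\bw_i^\top\bA^\dag\bw_i\ge\mu_k>0,
\]
which also proves the second inequality in \eqref{upper}.

For the first inequality we may assume $\bg_k\neq\mbf 0$, since otherwise $\wt\bx_k=\bx_\star$ by \eqref{id2}. Put $\bu:=\bg_k/\|\bg_k\|$ and $\beta:=\bu^\top\bA^\dag\bu>0$. Let $\mbf f:=(\bI-\bP_k)\bx_\star$, so that $\|\mbf f\|=E_k$. Because $\wt\bx_k\in\W_k$ and $\bu\perp\W_k$, \eqref{id2} yields the orthogonal decomposition
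\begin{equation}\label{split}
\bx_\star-\wt\bx_k=\mbf f+\|\bg_k\|\,\bP_k\bA^\dag\bu
\end{equation}
and the lower bound
\begin{equation}\label{low}
E_k\ge\bu^\top\mbf f=\bu^\top(\bx_\star-\wt\bx_k)=(\alpha_k+\beta)\|\bg_k\|.
\end{equation}
Lemma \ref{sector}(i), applied to $\bA^\dag$, gives
\begin{equation}\label{cross}
\|\bP_k\bA^\dag\bu\|^2=\max_{\bw\in\W_k,\ \|\bw\|=1}(\bw^\top\bA^\dag\bu)^2\le\frac{\mu_k\beta}{\cos^2\phi}.
\end{equation}
Combining \eqref{split}--\eqref{cross} with $(\alpha_k+\beta)^2\ge4\alpha_k\beta$, we obtain
\[
\frac{\|\bx_\star-\wt\bx_k\|^2}{E_k^2}\le1+\frac{\mu_k\beta}{(\alpha_k+\beta)^2\cos^2\phi}\le1+\frac{\mu_k}{4\alpha_k\cos^2\phi}.
\]

For the last inequality, note that $\K_{k+1}(\bA,\bb)$ is the orthogonal sum of $\W_k$ and $\spa\{\br_k\}$. Since $\mbf f\in\ran(\bA)$, we have $\mbf f^\top\br_k=\mbf f^\top\bg_k$. Therefore
\begin{equation}\label{EF}
F_k^2=E_k^2-\frac{(\mbf f^\top\bg_k)^2}{\|\br_k\|^2}\ge E_k^2\left(1-\frac{\|\bg_k\|^2}{\|\br_k\|^2}\right)=E_k^2\frac{\|\br_\star\|^2}{\|\br_k\|^2},
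\end{equation}
as required.
\end{proof}

For $k=m$, the theorem reduces to the termination result of \cite{DFW24} for sectorial matrices. For symmetric positive semidefinite $\bA$, it says that the error of lifted MINRES never exceeds $E_k$ by more than $12\%$. Since $E_k\le E_j\le\|\bx_\star-\wt\bx_j\|$ for $j\le k$, it also shows that further iterations can increase the error by at most the factor $C_\phi$.

The first constant in \eqref{upper} is computable if $\phi$ is known. Let $\bA\mbf V_k=\mbf V_{k+1}\mbf H_{k+1,k}$ be the Arnoldi relation for $\K_k(\bA,\bb)$, let $\mbf H_k=\mbf V_k^\top\bA\mbf V_k$, and let $\mbf R_k$ be the $k\times k$ triangular QR factor of $\mbf H_{k+1,k}$. The columns of $\bA\mbf V_k\mbf R_k^{-1}$ are an orthonormal basis of $\W_k$, in which $\bM_k$ has the matrix $\mbf R_k^{-\top}\mbf H_k^\top\mbf R_k^{-1}$. The symmetric part of this matrix has trace $\alpha_k$ and largest eigenvalue $\mu_k$.

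\subsection{RRGMRES, RSMAR, and DGMRES}

RRGMRES and DGMRES minimize $\|\bA(\bx_\star-\bx)\|$ and $\|\bA^2(\bx_\star-\bx)\|$, respectively, over $\W_k\subseteq\ran(\bA)$. Their errors therefore satisfy
\begin{equation}\label{trivial}
\epsilon_k^{\rm R}:=\|\bx_\star-\bx_k^{\rm R}\|\le\kappa E_k,\qquad
\epsilon_k^{\rm D}:=\|\bx_\star-\bx_k^{\rm D}\|\le\kappa^2E_k .
\end{equation}
We grant RSMAR the best possible lifting coefficient and set
\[
\epsilon_k^{\rm A}:=\min_{\omega\in\R}\|\bx_\star-(\bx_k^{\rm A}-\omega\br_k^{\rm A})\|,\qquad\br_k^{\rm A}:=\bb-\bA\bx_k^{\rm A}.
\]
A lower bound on $\epsilon_k^{\rm A}$ thus applies both to the plain RSMAR iterate and to its lifting by the formula \eqref{lifted}. The examples below are symmetric, so they apply to MINARES as well.

\begin{theorem}\label{factor}
Let $\kappa\ge2$, $\bA=\diag(1,\kappa,0)$, and $\bb=(1,\eta,1)$. If $\eta=\kappa^{-2}$, then $\epsilon_1^{\rm R}$ and $\epsilon_1^{\rm A}$ are at least $\kappa E_1/3$. If $\eta=\kappa^{-3}$, then $\epsilon_1^{\rm D}\ge\kappa^2E_1/3$. In both cases $E_1>0$.
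\end{theorem}
\begin{proof}
We have $\bx_\star=(1,\eta/\kappa,0)$ and $\bA\bb=(1,\eta\kappa,0)$, so $0<E_1\le\eta\kappa$. It suffices to show that each of the three errors exceeds $1/3$. The iterates are $\bx_1^{\rm R}=\tau_{\rm R}\bA\bb$, $\bx_1^{\rm D}=\tau_{\rm D}\bA\bb$, and $\bx_1^{\rm A}=\tau\bb$, where
\[
\tau_{\rm R}=\frac{1+\eta^2\kappa^2}{1+\eta^2\kappa^4},\qquad
\tau_{\rm D}=\frac{1+\eta^2\kappa^4}{1+\eta^2\kappa^6},\qquad
\tau=\frac{1+\eta^2\kappa^3}{1+\eta^2\kappa^4}.
\]
For their respective values of $\eta$, both $\tau_{\rm R}$ and $\tau_{\rm D}$ equal $(1+\kappa^{-2})/2\le5/8$. The first entry of the error is then at least $3/8$.

For $\eta=\kappa^{-2}$ we have $\tau=(1+\kappa^{-1})/2\in(1/2,3/4]$. The vector $\mbf d=\bx_\star-\bx_1^{\rm A}+\omega\br_1^{\rm A}$ has entries $d_1=(1+\omega)(1-\tau)$ and $d_3=\omega-\tau$. Thus $d_1-(1-\tau)d_3=1-\tau^2\ge7/16$ for every $\omega$, and the Cauchy--Schwarz inequality gives $\|\mbf d\|\ge(7/16)/\sqrt{5/4}>1/3$.
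\end{proof}

Hence the powers of $\kappa$ in \eqref{trivial} are exact. The next example shows that a few extra steps do not repair the loss.

\begin{theorem}\label{delay}
For an integer $N\ge1$ and a real number $t\ge20$, let
\begin{equation}\label{slow}
\bA=\diag\big(1,\,t^2,(2t)^2,\ldots,(Nt)^2,\,0\big),\qquad
\bb=\big(1,\,t^{-3},(2t)^{-3},\ldots,(Nt)^{-3},\,1\big).
\end{equation}
Then $N=\sqrt\kappa/t$ and $1<\|\bx_\star\|<1.01$. For each $1\le k\le N$,
\[
\|\bx_\star-\wt\bx_k\|<\frac3{2t},\qquad\mbox{whereas}\qquad
\min\{\epsilon_k^{\rm R},\epsilon_k^{\rm A},\epsilon_k^{\rm D}\}>\frac12 .
\]
\end{theorem}
\begin{proof}
Clearly $\kappa=(Nt)^2$. Put $\lambda_j:=(jt)^2$ and
\[
\sigma:=\Big(\sum_{j=1}^N(jt)^{-2}\Big)^{1/2}<\frac{\pi}{\sqrt6\,t}<\frac{1.3}t\le0.065.
\]
Both $\bx_\star$ and $\bA\bb$ have first entry $1$ and last entry $0$. Their other entries are $(jt)^{-5}$ and $(jt)^{-1}$, respectively. This gives the bounds on $\|\bx_\star\|$, as well as $E_k\le\|\bx_\star-\bA\bb\|\le\sigma$. By Theorem \ref{main1}, $\|\bx_\star-\wt\bx_k\|\le\sqrt5\,\sigma/2<3/(2t)$.

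Each of the other methods is described by its own polynomial $q$ of degree less than $N$: the iterate is $q(\bA)\bb$ for RSMAR and $\bA q(\bA)\bb$ for RRGMRES and DGMRES. In all three cases,
\begin{equation}\label{energy}
\sum_{j=1}^N(jt)^2q(\lambda_j)^2\le\|\bA^2q(\bA)\bb\|^2\le\|\bA\bb\|^2=1+\sigma^2 .
\end{equation}
To see the second inequality, note that $\bA^2q(\bA)\bb$ is an orthogonal projection of $\bA\bb$ for RSMAR and of $\bP\bb$ for RRGMRES, while $\bA^3q(\bA)\bb$ is an orthogonal projection of $\bA\bb$ for DGMRES. Then use $\|\bw\|\le\|\bA\bw\|$ for $\bw\in\ran(\bA)$.

Let $L_1,\ldots,L_N$ be the Lagrange basis polynomials for the nodes $\lambda_1,\ldots,\lambda_N$. For $0\le\xi\le1$,
\[
|L_j(\xi)|\le|L_j(0)|=\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(N!)^2}{(N-j)!\,(N+j)!}\le2 .
\]
By \eqref{energy} and the Cauchy--Schwarz inequality,
\[
|q(\xi)|\le2\sum_{j=1}^N|q(\lambda_j)|\le2\sigma\sqrt{1+\sigma^2}<0.15,\qquad\xi\in\{0,1\}.
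\]
For RRGMRES and DGMRES, the first entry of the error is $1-q(1)>0.85$. For RSMAR, the vector $\bx_\star-\bx_k^{\rm A}+\omega\br_k^{\rm A}$ has first entry $(1+\omega)(1-q(1))$ and last entry $\omega-q(0)$. Its squared norm is at least
\[
0.85^2\big[(1+\omega)^2+(\omega-q(0))^2\big]\ge\frac{0.85^2(1+q(0))^2}2\ge\frac{0.85^4}2>\frac14 .\qedhere
\]
\end{proof}

For RRGMRES and DGMRES on positive semidefinite systems, the order $\sqrt\kappa$ is the worst possible up to a logarithm. Indeed, \eqref{id2} and \eqref{id3} give $E_k\le(k+1)\|\bA^\dag\|\|\bg_k\|$. By \eqref{trivial} and the usual Chebyshev bound for $\|\bg_k\|$, both errors are at most
\[
2(k+1)\kappa^3\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k\|\bx_\star\|.
\]
So they reach any fixed relative accuracy in $O(\sqrt\kappa\log\kappa)$ steps as $\kappa\to\infty$.

\subsection{Summary of the four methods}

Table \ref{summary} collects the results of this section for symmetric positive semidefinite matrices.

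\begin{table}[H]
\caption{Largest ratio of the error to $E_k$ over all steps and all inconsistent positive semidefinite systems with condition number $\kappa\ge2$, and the error on the system \eqref{slow}.}\label{summary}
\begin{center}
\begin{tabular}{l|l|l}\toprule
Method & Largest ratio & Error on \eqref{slow} for $1\le k\le\sqrt\kappa/t$\\ \midrule
Lifted GMRES & at most $\sqrt5/2$ & less than $3/(2t)$\\[2pt]
RRGMRES & between $\kappa/3$ and $\kappa$ & more than $1/2$\\[2pt]
RSMAR, any lifting coefficient & at least $\kappa/3$ & more than $1/2$\\[2pt]
DGMRES & between $\kappa^2/3$ and $\kappa^2$ & more than $1/2$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Lower bounds for general matrix-vector algorithms}

An \emph{$N$-product algorithm} receives $\bb$, submits at most $N$ query vectors $\bv_1,\bv_2,\ldots$, receives the answers $\bA\bv_1,\bA\bv_2,\ldots$, and returns a vector. Each query may depend on all earlier answers, and neither the queries nor the output need lie in a Krylov subspace. There is no other access to $\bA$; in particular, products with $\bA^\top$ are not available. All other computation is free. By adding idle queries, we may assume that exactly $N$ are made.

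\subsection{Deterministic algorithms}

We need two lemmas. The first shows that $\wt\bx_k$ is the exact pseudoinverse solution of a second system with the same Krylov vectors $\bb,\bA\bb,\ldots,\bA^k\bb$. For symmetric matrices, this construction corresponds to the Gauss--Radau modification of the Lanczos matrix with a node at zero \cite{GM10}.

\begin{lemma}\label{twin}
Consider a system \eqref{lin} and a step $1\le k\le m$ with $\rank(\bM_k)=k$. Then $\bA':=\bM_k^\dag$ is range-symmetric, $\bb\notin\ran(\bA')$, and
\[
\bA'\bv=\bA\bv\quad\mbox{for all }\bv\in\K_k(\bA,\bb),\qquad(\bA')^\dag\bb=\wt\bx_k .
\]
If $\bA$ is $\phi$-sectorial, then so is $\bA'$, and the rank condition holds for every $k\le m$. If $\bA$ is symmetric, then so is $\bA'$, and the rank condition holds for at least one of any two consecutive steps $k,k+1\le m$.
\end{lemma}
\begin{proof}
The rank condition gives $\ran(\bM_k)=\ran(\bM_k^\top)=\W_k$. Hence $\bA'$ is range-symmetric with range $\W_k$, which does not contain $\bb$. Moreover, $\bA'=\bA'\bP_k$ and $\bA'\bM_k=\bP_k$. For $\bv\in\K_k(\bA,\bb)$ we have $\bA\bv\in\W_k$, so $\bM_k\bA\bv=\bP_k\bA^\dag\bA\bv=\bP_k\bv$. Therefore
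\[
\bA'\bv=\bA'\bP_k\bv=\bA'\bM_k\bA\bv=\bA\bv.
\]
The identity $(\bA')^\dag\bb=\wt\bx_k$ is \eqref{id1}. The assertions for sectorial $\bA$ follow from Lemma \ref{sector}(ii) and (iii).

Now let $\bA$ be symmetric, so that $\bA'$ is symmetric too. If $\rank(\bM_k)<k$, then $\bM_k\bA\bv=\bP_k\bv$ vanishes for some nonzero $\bv\in\K_k(\bA,\bb)$. If also $\rank(\bM_{k+1})<k+1$, then $\bP_{k+1}\bv'=\mbf 0$ for some nonzero $\bv'\in\K_{k+1}(\bA,\bb)$. Both vectors lie in the orthogonal complement of $\W_k$ in $\K_{k+1}(\bA,\bb)$, which is a line. Thus $\bv\perp\W_{k+1}$. Since $\bA^2\bv\in\W_{k+1}$, we get $\|\bA\bv\|^2=\bv^\top\bA^2\bv=0$. This contradicts the injectivity of $\bA$ on $\K_k(\bA,\bb)$.
\end{proof}

One consequence is that lifted GMRES is unique. Suppose a method returns a function of $\bb,\bA\bb,\ldots,\bA^k\bb$ whose error is at most some finite multiple of $E_k$ on every inconsistent $\phi$-sectorial system. For $\bA'$ we have $E_k=0$, so the method must return $\wt\bx_k$. It then returns $\wt\bx_k$ for $\bA$ as well.

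The second lemma handles arbitrary queries. It is a version of the rotation argument of Nemirovsky and Yudin \cite[section 7.2]{NY83}.

\begin{lemma}\label{oracle}
Let $\bA,\bA'\in\R^{n\times n}$ agree on $\K_N(\bA,\bb)$. Extend the data by zeros to dimension $n+N$, writing $\wh\bA=\diag(\bA,\mbf 0)$, $\wh\bA'=\diag(\bA',\mbf 0)$, and $\wh\bb=(\bb,\mbf 0)$. For every deterministic $N$-product algorithm there is an orthogonal matrix $\bQ$ with $\bQ\wh\bb=\wh\bb$ such that the algorithm returns the same vector for $\{\bQ\wh\bA\bQ^\top,\wh\bb\}$ and $\{\bQ\wh\bA'\bQ^\top,\wh\bb\}$.
\end{lemma}
\begin{proof}
Let $\mathcal Y_0:=\{\mbf 0\}$ and
\[
\mathcal Y_j:=\K_j(\wh\bA,\wh\bb)+\spa\{\be_{n+1},\ldots,\be_{n+j}\},\qquad
\mathcal Z_j:=\mathcal Y_j+\K_{j+1}(\wh\bA,\wh\bb).
\]
Then $\wh\bA\mathcal Y_j\subseteq\mathcal Z_j$, and $\mathcal Y_j$ is the orthogonal sum of $\mathcal Z_{j-1}$ and $\spa\{\be_{n+j}\}$. Starting from $\bQ_0=\bI$, we construct orthogonal matrices $\bQ_j$ that fix $\wh\bb$ and for which the first $j$ queries on $\bQ_j\wh\bA\bQ_j^\top$ lie in $\bQ_j\mathcal Y_j$.

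Let $\bv_j$ be the $j$th query on $\bQ_{j-1}\wh\bA\bQ_{j-1}^\top$. Write $\bQ_{j-1}^\top\bv_j=\bu+\bw$ with $\bu\in\mathcal Z_{j-1}$ and $\bw\perp\mathcal Z_{j-1}$. Choose an orthogonal $\mbf U$ that is the identity on $\mathcal Z_{j-1}$ and satisfies $\mbf U^\top\bw=\|\bw\|\be_{n+j}$, and put $\bQ_j:=\bQ_{j-1}\mbf U$. Since $\mathcal Z_{j-1}$ contains $\wh\bb$, $\mathcal Y_{j-1}$, and $\wh\bA\mathcal Y_{j-1}$, the first $j-1$ answers are unchanged. Hence so are the first $j$ queries, and $\bQ_j^\top\bv_j=\bu+\|\bw\|\be_{n+j}\in\mathcal Y_j$.

Take $\bQ=\bQ_N$. The matrices $\wh\bA$ and $\wh\bA'$ agree on $\mathcal Y_N$, so the two runs are identical.
\end{proof}

We can now prove that the constant of Theorem \ref{main1} is optimal. Since $E_k\le E_1$, it is enough to treat the weakest requirement, that of competing with the best multiple of $\bA\bb$.

\begin{theorem}\label{main2}
Let $N\ge1$ and $0\le\phi<\pi/2$, and consider the guarantee
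\begin{equation}\label{guarantee}
\|\bx_\star-\bx\|\le C E_1
\end{equation}
for the output $\bx$ of a deterministic $N$-product algorithm.
\begin{itemize}
\item[(i)] If \eqref{guarantee} holds for all inconsistent $\phi$-sectorial systems of order $2N+3$, then $C\ge C_\phi$.
\item[(ii)] There is no finite $C$ for which \eqref{guarantee} holds for all inconsistent symmetric systems of order $2N+3$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix $\rho>0$ and an invertible $2\times2$ matrix $\mbf G$ with $\be_1^\top\mbf G\be_1=1$. Let $\mbf D=\diag(1,2^2,\ldots,N^2)$ and $\mbf c=(1,2^{-3},\ldots,N^{-3})$. For $t>0$, consider the system of order $N+3$ given by
\begin{equation}\label{hard}
\bA=\diag(\mbf G^{-1},\,t^2\mbf D,\,0),\qquad\bb=(\mbf G\be_1,\,t^{-3}\mbf c,\,\rho).
\end{equation}
It is range-symmetric and inconsistent. As $t\to\infty$,
\[
\bA\bb\to(\be_1,\mbf 0,0),\qquad t^{3-2j}\bA^j\bb\to(\mbf 0,\mbf D^j\mbf c,0)\quad(2\le j\le N+1).
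\]
These $N+1$ limits are linearly independent, because $\mbf D$ has distinct nonzero diagonal entries and $\mbf c$ has no zero entry. So $m\ge N+1$ for large $t$. For each $k\le N+1$, the projector $\bP_k$ converges to the projector onto the span of the first $k$ limits, which has the form $\diag(\be_1\be_1^\top,\ast,0)$. Also $\bA^\dag\to\diag(\mbf G,\mbf 0,0)$ and $\bb\to(\mbf G\be_1,\mbf 0,\rho)$. By \eqref{id1},
\begin{equation}\label{limits}
\wt\bx_k\to(\be_1,\mbf 0,0)\quad(1\le k\le N+1),\qquad\bx_\star\to(\mbf G^2\be_1,\mbf 0,0).
\end{equation}

Suppose that $\mbf G$, and hence $\bA$, belongs to the class in (i) or (ii), and that \eqref{guarantee} holds on that class. For each large $t$, Lemma \ref{twin} provides a step $k\in\{N,N+1\}$ and a matrix $\bA'$ in the same class that agrees with $\bA$ on $\K_N(\bA,\bb)$. The system $\bA'\bx=\bb$ is inconsistent and has pseudoinverse solution $\wt\bx_k$. Its benchmark $E_1'$ satisfies
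\[
E_1'\le\|\wt\bx_k-\bA'\bb\|=\|\wt\bx_k-\bA\bb\|\to0.
\]
Now apply Lemma \ref{oracle}. Extension by zeros and orthogonal changes of basis preserve the class, the inconsistency, and the benchmarks. The algorithm returns one vector for the two resulting systems of order $2N+3$, so the triangle inequality gives
\begin{equation}\label{triangle}
\|\bx_\star-\wt\bx_k\|\le C(E_1+E_1').
\end{equation}

For (i), choose $\psi\in(0,\pi/2)$ with $\psi+\phi\neq\pi/2$, and let
\[
\mbf G=\begin{bmatrix}1&z\\ y&1\end{bmatrix},\qquad z=\frac{\cos(\psi-\phi)}{\cos\phi},\qquad y=\frac{\cos(\psi+\phi)}{\cos\phi}\ne0 .
\]
With
\[
\mbf S=\begin{bmatrix}1&\cos\psi\\ \cos\psi&1\end{bmatrix},\qquad\mbf J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},
\]
we have $\mbf S^{1/2}\mbf J\mbf S^{1/2}=\det(\mbf S^{1/2})\mbf J=(\sin\psi)\mbf J$, and therefore $\mbf G=\mbf S^{1/2}(\bI+(\tan\phi)\mbf J)\mbf S^{1/2}$. The middle factor is normal with eigenvalues $1\pm\mathrm i\tan\phi$, so $\mbf G$ is invertible and $\phi$-sectorial. Since $\mbf G^2\be_1=(1+yz,2y)$, \eqref{limits} gives
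\[
\|\bx_\star-\wt\bx_k\|\to|y|\sqrt{z^2+4},\qquad E_1\to2|y| .
\]
By \eqref{triangle}, $C\ge\sqrt{1+z^2/4}$. Letting $\psi\to\phi$ through admissible values gives $z\to1/\cos\phi$, and so $C\ge C_\phi$.

For (ii), take $\mbf G=\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. Then $\mbf G^2\be_1=2\be_1$. The left side of \eqref{triangle} tends to one and the right side tends to zero, a contradiction.
\end{proof}

The factor $\|\br_k\|/\|\br_\star\|$ in \eqref{upper} is sharp as well. In the example for (i), for each $k\le N$, the vectors in \eqref{EF} satisfy $\mbf f\to(2y\be_2,\mbf 0,0)$ and $\bg_k\to(y\be_2,\mbf 0,0)$. These limits are parallel, so both $E_k/F_k$ and $\|\br_k\|/\|\br_\star\|$ tend to $\sqrt{1+y^2/\rho^2}$. By the choice of $\rho$, this can be any number larger than one. Nor can another deterministic $N$-product algorithm dispense with the factor. If \eqref{guarantee} held with $F_1$ in place of $E_1$, the same proof would give $C\ge\sqrt{1+y^2/\rho^2}$ for every $\rho>0$.

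\subsection{Randomized algorithms}

Theorem \ref{main2} concerns the worst system in a class. We now fix one system and allow the algorithm to be randomized and designed for that system. Since it could otherwise return a stored answer, we hide the coordinates by a random embedding that leaves the errors of the GMRES-type methods unchanged. The use of high multiplicities and of a gradually revealed Haar matrix follows \cite{CDLLN24,DEM26}.

\begin{theorem}\label{random}
Consider a system \eqref{lin} and integers $k\ge1$ and $p>n(k+1)$. Let $\wh\bA=\diag(\bA,\ldots,\bA)$ with $p$ blocks, let $\wh\bb=(\bb,\mbf 0,\ldots,\mbf 0)$, and let $\bQ$ be a Haar distributed orthogonal matrix of order $np$. Apply to $\{\bQ\wh\bA\bQ^\top,\bQ\wh\bb\}$ any randomized $k$-product algorithm, which may depend on $\bA$ and $\bb$ but not on $\bQ$. Then its output $\bx$ satisfies
\[
\mathbb E\,\|\bQ\wh\bA^\dag\wh\bb-\bx\|^2\ge\left(1-\frac{n(k+1)}p\right)F_k^2 .
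\]
\end{theorem}
\begin{proof}
By conditioning on its internal random choices, we may assume that the algorithm is deterministic. Denote its queries by $\bv_1,\ldots,\bv_k$ and its output by $\bv_{k+1}$. Identify a vector in $\R^{np}$ with the $n\times p$ matrix whose columns are its $p$ blocks. Then $\wh\bA$ acts as $\mbf Z\mapsto\bA\mbf Z$, and we have $\wh\bb=\bb\be_1^\top$ and $\wh\bA^\dag\wh\bb=\bx_\star\be_1^\top$. Put
\[
\mbf Z_j:=\bQ^\top\bv_j,\qquad\mathcal Z_j:=\spa\{\wh\bb,\mbf Z_1,\bA\mbf Z_1,\ldots,\mbf Z_j,\bA\mbf Z_j\}.
\]

We generate $\bQ$ gradually by revealing, in this order,
\[
\bQ\wh\bb,\quad\bQ^\top\bv_1,\quad\bQ(\bA\mbf Z_1),\quad\bQ^\top\bv_2,\quad\ldots,\quad\bQ(\bA\mbf Z_k),\quad\bQ^\top\bv_{k+1}.
\]
The algorithm sees only $\bQ\wh\bb$ and the answers $\bQ(\bA\mbf Z_j)$. So each item is the image under $\bQ$ or $\bQ^\top$ of a vector determined by the earlier items. By the invariance of Haar measure, at each stage $\bQ$ is conditionally uniform among the orthogonal matrices consistent with the items revealed so far.

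Just before $\bQ^\top\bv_{j+1}$ is revealed, these items specify exactly the restriction of $\bQ$ to $\mathcal Z_j$. Conditionally, $\mbf Z_{j+1}$ is therefore the sum of a fixed element of $\mathcal Z_j$ and a vector of fixed length with uniformly distributed direction in $\mathcal Z_j^\perp$. We may produce this direction by projecting onto $\mathcal Z_j^\perp$ a new, independent $n\times p$ standard Gaussian matrix $\mbf X_{j+1}$. With this construction,
\begin{equation}\label{lazy}
\mbf Z_{j+1}\in\mathcal Z_j+\spa\{\mbf X_{j+1}\},\qquad0\le j\le k .
\end{equation}

Let $\mbf Y\in\R^{p\times p}$ be the orthogonal projector onto the common null space of $\mbf X_1,\ldots,\mbf X_{k+1}$. Since $\mbf X_j\mbf Y=\mbf 0$, induction on $j$ using \eqref{lazy} shows that every $\mbf Z\in\mathcal Z_j$ satisfies $\mbf Z\mbf Y=\bu\be_1^\top\mbf Y$ for some $\bu\in\K_{j+1}(\bA,\bb)$. One more use of \eqref{lazy} gives $\mbf Z_{k+1}\mbf Y=\bu\be_1^\top\mbf Y$ with $\bu\in\K_{k+1}(\bA,\bb)$. In terms of the Frobenius norm, the error of the algorithm is
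\[
\|\bx_\star\be_1^\top-\mbf Z_{k+1}\|_{\rm F}\ge\|(\bx_\star-\bu)\be_1^\top\mbf Y\|_{\rm F}\ge F_k\|\mbf Y\be_1\| .
\]
The projector $\mbf Y$ has a rotation invariant distribution and almost surely has rank $p-n(k+1)$. Hence $\mathbb E\|\mbf Y\be_1\|^2=1-n(k+1)/p$.
\end{proof}

For every $\bQ$, the error of lifted GMRES on the embedded system is $\|\bx_\star-\wt\bx_k\|$. Theorems \ref{main1} and \ref{random} thus give a direct comparison at equal cost.

\begin{corollary}\label{instance}
In the setting of Theorem \ref{random}, if $\bA$ is $\phi$-sectorial and $k\le m$, then
\[
\Big(\mathbb E\,\|\bQ\wh\bA^\dag\wh\bb-\bx\|^2\Big)^{1/2}\ge
\sqrt{1-\frac{n(k+1)}p}\;\frac{\|\br_\star\|}{C_\phi\|\br_k\|}\;\|\bx_\star-\wt\bx_k\| .
\]
\end{corollary}

\section{A model problem}

The nonsymmetric experiment of \cite[section 5.1]{DFW24}, taken from \cite{BW97}, discretizes $\Delta u+d\,\partial u/\partial x=f$ on the unit square with periodic boundary conditions. It uses central differences with mesh width $h$. The resulting matrix $\bA$ is normal, its null space consists of the constant vectors, and the eigenvalues of $-\bA$ are
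\[
4-2\cos\xi-2\cos\eta-\mathrm i\,dh\sin\xi,\qquad\xi,\eta\in\{0,2\pi h,\ldots,2\pi(1-h)\}.
\]
For $\xi=0$ they are real and nonnegative. Otherwise the modulus of the imaginary part divided by the real part is at most
\[
\frac{|d|h\,|\sin\xi|}{2-2\cos\xi}=\frac{|d|h}2\left|\cot\frac\xi2\right|\le\frac{|d|h}2\cot(\pi h)\le\frac{|d|}{2\pi}.
\]
So $-\bA$ is $\phi$-sectorial with $\tan\phi=|d|/(2\pi)$ on every mesh, although $\kappa$ grows like $h^{-2}$. Changing the sign of $\bA$ only changes the signs of $\bx_\star$ and of the iterates, so Theorem \ref{main1} applies. For the value $d=10$ used in \cite{DFW24}, it gives
\[
\|\bx_\star-\wt\bx_k\|\le1.373\,E_k
\]
for every mesh, every inconsistent right-hand side, and every step.

In that experiment $h=1/100$ and $f(x,y)=x+y$. The values of $f$ at the points $(ih,jh)$, $0\le i,j<100$, have mean $0.99$ and variance less than $1/6$. As $\br_\star$ is the constant part of $\bb$, we get $\|\br_k\|/\|\br_\star\|\le\|\bb\|/\|\br_\star\|<1.09$, and hence $\|\bx_\star-\wt\bx_k\|\le1.5\,F_k$. In exact arithmetic, no vector in $\K_{k+1}(\bA,\bb)$ has less than two thirds of the error of $\wt\bx_k$ on this problem. This includes the $k$th iterates of RRGMRES, DGMRES, and lifted RSMAR.

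\section{Concluding remarks and future work}

Lifting was introduced to repair the last iterate. For inconsistent $\phi$-sectorial systems it makes every GMRES iterate a near-best approximation of the pseudoinverse solution from $\K_k(\bA,\bA\bb)$. Its constant $\frac12\sqrt{5+\tan^2\phi}$ is the smallest that a deterministic algorithm with a fixed number of products $\bA\bv$ can guarantee in all dimensions. RSMAR, RRGMRES, and DGMRES have no such guarantee that is independent of the condition number.

These results concern the Euclidean error in exact arithmetic. They do not contradict the experiments of \cite{DFW24}, which measure $\|\bA\br_k\|$ in floating point arithmetic. There the ill-conditioning of the GMRES subproblem limits the attainable accuracy \cite{BW97,MR18}.

We leave three questions open. First, can randomization or, when $\phi>0$, products with $\bA^\top$ lower the constant in Theorem \ref{main2}? Second, is the order $\kappa$ in Theorem \ref{factor} the worst case for lifted RSMAR? Third, down to what error level does a bound like \eqref{upper} survive rounding errors?

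\end{document}
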